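\documentclass{article}
\usepackage[margin=1.125in]{geometry}
\usepackage[round,comma]{natbib}
\usepackage{amsmath,amssymb,amsthm,dsfont}

\def\1{\mathds 1}
\def\R{\mathbb R}
\def\Z{\mathbb Z}
\def\cO{\mathcal O}
\def\cL{\mathcal L}
\def\cRz{\mathcal R_{\textup{z}}}
\def\fN{\mathfrak N}
\def\fR{\mathfrak R}
\def\fS{\mathfrak S}
\def\srelu{\sigma_{\textsc{r}}}
\newcommand{\ip}[2]{\left\langle #1, #2 \right\rangle}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\title{The Cost of Flattening Deep Feedforward Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This note determines, up to a constant factor in the exponent, how wide a ReLU network may have to become when layers are taken away.
For all $w\geq 16$ and $k\geq1$, it gives a classification problem which is solved exactly by one layer of $w$ nodes, iterated $k$ times and followed by an output node, while every network with $l\leq k$ layers needs $2^{\Omega(wk/l)}$ nodes to bring its error below $1/3$.
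Conversely, when $l\geq3$, width $2^{\cO(wk/l)}$ suffices to match any network of that width and depth on any finite set.
Earlier lower bounds depended on $w$ through $\log w$ or $w^{1/4}$ in the exponent.
The lower bound extends to all piecewise affine nonlinearities, however many pieces they have.
\end{abstract}

\section{Overview}

A \emph{node} of a neural network forms an affine function of its inputs, called its \emph{argument}, and applies a nonlinearity $\sigma:\R\to\R$, such as the ReLU $\srelu(z):=\max\{0,z\}$.
The first layer of nodes reads $x\in\R^d$, each later layer reads the one before it, and the last layer is a single output node.
Following \citet{tel15}, write $\fN(\sigma;m,l)$ for the functions computed by $l$ layers of at most $m$ nodes.
A function $f$ predicts the label $\tilde f(x):=\1[f(x)\geq1/2]$.
Its \emph{classification error} $\cRz(f)$ on a finite collection of points labeled by $\{0,1\}$ is the fraction it predicts incorrectly.

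\citet{tel15} gave a problem which $\fN(\srelu;2,2k)$ solves, and on which $l$ layers need width $2^{\Omega(k/l)}$.
That proof counts oscillations along a line, where a layer of $w$ nodes multiplies the number of affine pieces by at most $w+1$.
Widening the deep network to $w$ nodes therefore improves the exponent only by a factor of about $\log w$.
The correct factor is $w$.

\begin{theorem}\label{thm:simple}
Let positive integers $w\geq16$, $k\geq l$, and $m$ be given.
\begin{enumerate}
\item If $lm\leq2^{wk/(64l)-4}$, then there is a collection of at most $2^{wk}$ labeled points in $[0,1]^{\lfloor w/16\rfloor}$ on which
\[
\min_{f\in\fN(\srelu;w,k+1)}\cRz(f)=0
\qquad\textup{and}\qquad
\min_{h\in\fN(\srelu;m,l)}\cRz(h)\geq\frac13.
\]
\item If $l\geq3$ and $m\geq2^{10wk/l}$, then on every finite collection of labeled points, in any dimension,
\[
\min_{h\in\fN(\srelu;m,l)}\cRz(h)\leq\min_{f\in\fN(\srelu;w,k+1)}\cRz(f).
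\]
\end{enumerate}
\end{theorem}

For fixed $l=k\geq3$, this says that deleting a single layer costs width $2^{\Theta(w)}$ in the worst case; the previous lower bound was $2^{\Omega(w^{1/4})}$ \citep{safran}.
For $w=k$ and $l=3$, the cost is $2^{\Theta(k^2)}$, of which counting oscillations detects only $2^{\cO(k\log k)}$.
In general, once a network has more than $l$ layers, the worst-case cost is governed by its number of nodes, whatever its shape.

Section~\ref{sec:analysis} proves Theorem~\ref{thm:simple} along with the sharper statements below.
Section~\ref{sec:related} compares them with earlier work, in particular that of \citet{safran}, whose nested cubes are the starting point of the construction.

\subsection{Refined bounds}

The refined lower bound holds in every dimension, its deep network is recurrent, and its shallow networks come from a much larger class.

Fix integers $q\geq8$ and $d\geq1$, and set $A:=\{0,\ldots,q-1\}^d$ and $C:=[0,1]^d$.
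Section~\ref{sec:lower} will choose an integer $Q\leq q^{13d}$ and vectors $p_a\in\Z^d$ so that the maps
\[
\phi_a(x):=(p_a+x)/Q,\qquad a\in A,
\]
send $C$ onto $q^d$ tiny disjoint subcubes, placed on a slightly perturbed grid.
The \emph{nested-pair problem} consists of the $n:=2q^{dk}$ points
\[
x=(\phi_{a_1}\circ\cdots\circ\phi_{a_k})(y,\ldots,y)\quad\textup{with label $y$},
\qquad a_1,\ldots,a_k\in A,\quad y\in\{0,1\}.
\]
Each innermost cube thus holds two points with opposite labels.
The \emph{$J$-scale version} of this problem lives in $[0,1]^{d+1}$: it replaces each $x$ by the $J$ points $(sx,s)$ with $s\in\{8^{-1},\ldots,8^{-J}\}$, all carrying the label of $x$.

Let $\fR_d(w;k)$ denote the \emph{recurrent networks} $x\mapsto\srelu(c_0+\ip{c}{g^k(x)})$, where $g:\R^d\to\R^d$ is one layer of at most $w$ ReLU nodes followed by an affine map, and $g^k$ is its $k$-fold composition.
Absorbing each affine map into the next layer shows $\fR_d(w;k)\subseteq\fN(\srelu;w,k+1)$.

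Finally, as in \citet{tel15}, a nonlinearity is \emph{$t$-sawtooth} if $\R$ splits into at most $t$ intervals, its \emph{pieces}, on each of which it is affine; continuity is not required.
Let $\fS(t;m,l)$ contain the networks with $l$ layers of at most $m$ nodes in which every node has its own $t$-sawtooth nonlinearity, and may read the input and all earlier layers.
In particular, $\fN(\srelu;m,l)\subseteq\fS(2;m,l)$.
Write $(z)_+:=\max\{0,z\}$.

\begin{theorem}\label{thm:lower}
Let positive integers $q\geq8$, $d$, $k\geq l$, $m$, $t$, and $J$ be given, and set $\delta:=(4/q)^{d\lfloor k/l\rfloor}$.
On the nested-pair problem,
\[
\min_{f\in\fR_d(2qd;k)}\cRz(f)=0
\qquad\textup{and}\qquad
\min_{h\in\fS(t;m,l)}\cRz(h)\geq\frac12(1-2tm\delta)_+^l.
\]
On its $J$-scale version, some $f\in\fR_{d+1}(2qd;k)$ which does not depend on $J$ has $\cRz(f)=0$, and
\[
\min_{h\in\fS(t;m,l)}\cRz(h)\geq\frac12(1-m\delta)_+^l-\frac{(2tm)^l}{2J}.
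\]
\end{theorem}

The first problem needs no more precision than Telgarsky's, up to a polynomial: its coordinates are multiples of $Q^{-k}\geq n^{-13}$, and the iterated map will have integer weights of magnitude at most $Q$.
The second problem spends precision in order to remove $t$.
Since $J$ may be as large as desired, one fixed recurrent network forces width at least $1/\delta$ upon sawtooth networks of every $t$.
The points must depend on $t$, because a single node with enough pieces fits any fixed finite set.

Two further results limit what can be improved.
The first concerns the exponent.

\begin{theorem}\label{thm:flat}
Let $3\leq l\leq k$ and set $b:=\lceil k/\lfloor(l-1)/2\rfloor\rceil$.
On any finite set, every $f\in\fN(\srelu;w,k+1)$ agrees with some element of $\fN(\srelu;2wb\cdot2^{wb},l)$.
If $f\in\fR_d(w;k)$ and $w\geq d$, then $2^{wb}$ may be replaced by $(ew/d)^{db}$.
\end{theorem}

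Thus the worst-case width needed to flatten $\fR_d(2qd;k)$ is $q^{\Theta(dk/l)}$ in every dimension.
The ratio between the exponents in Theorems~\ref{thm:lower} and~\ref{thm:flat} tends to $2$ as $q$, $l$, and $k/l$ grow; this note does not close that gap.

The second result shows that independence of $t$ can be destroyed by one additional nonlinearity.
Let $\iota(z):=1/z$ for $z>0$, and $\iota(z):=0$ otherwise.

\begin{proposition}\label{prop:recip}
For every ReLU network $f$ on $\R^d$, of any size, $\tilde f$ is computed on all of $\R^d$ by $\cO(d)$ layers of $\cO(d)$ nodes, each using either $\iota$ or a sawtooth nonlinearity.
\end{proposition}

\section{Analysis}\label{sec:analysis}

The lower bound follows a random point down through the nested cubes, and shows that the layers of a narrow network become affine one after another.
The upper bounds are direct constructions.

\subsection{Lower bound}\label{sec:lower}

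The cubes are placed as follows.
Set $D:=(q-1)d$, and write $a\in A$ in unary as the vector $\chi(a)\in\{0,1\}^D$ with entries $\chi(a)_{i,j}:=\1[a_i\geq j]$, where $1\leq i\leq d$ and $1\leq j<q$.
Define
\[
H:=q^{10d},\qquad Q:=2q^2dH\leq q^{13d},\qquad V:=V_0+V_1,\qquad p_a:=V\chi(a).
\]
Here $V_0$ is the $d\times D$ matrix with $V_0\chi(a)=(Q/q)a$ for all $a$, and the perturbation $V_1$ has entries in $\{0,\ldots,H-1\}$.
Since $D(H-1)+1\leq Q/(2q)$, every choice of $V_1$ gives
\begin{equation}\label{eq:grid}
a_i\leq qx_i\leq a_i+1/2\qquad\textup{for all $x\in\phi_a(C)$ and all $i$.}
\end{equation}
In particular, the cubes $\phi_a(C)$ are disjoint subsets of $C$.

Call an affine function $B:\R^d\to\R$ \emph{steady} on a set $U$ if for all $x,x'\in U$ there is $\lambda\in[1/2,2]$ with $B(x')=\lambda B(x)$.
Constant functions are steady, steadiness passes to subsets, and a steady function has constant sign in $\{-1,0,1\}$.

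\begin{lemma}\label{lem:cubes}
The matrix $V_1$ can be chosen so that every affine function is steady on all but at most $4^d$ of the cubes $\phi_a(C)$.
\end{lemma}

Fix such a $V_1$; the proof appears at the end of this subsection.
Draw $a_1,\ldots,a_k$ independently and uniformly from $A$, and set $C_0:=C$ and $C_j:=(\phi_{a_1}\circ\cdots\circ\phi_{a_j})(C)$.
Let $r:=\lfloor k/l\rfloor$, so that $\delta=(4/q)^{dr}$.
By self-similarity, the gain from Lemma~\ref{lem:cubes} multiplies across levels.

\begin{lemma}\label{lem:descent}
Fix $a_1,\ldots,a_j$ with $j+r\leq k$, and fix an affine function $B$.
Then $B$ is steady on $C_{j+r}$ with probability at least $1-\delta$.
\end{lemma}
\begin{proof}
If $B$ is not steady on $C_{j+r}$, then it is steady on none of $C_{j+1},\ldots,C_{j+r}$.
Given $a_1,\ldots,a_i$, the function $B$ is steady on $C_{i+1}$ exactly when the affine function $B\circ\phi_{a_1}\circ\cdots\circ\phi_{a_i}$ is steady on $\phi_{a_{i+1}}(C)$.
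By Lemma~\ref{lem:cubes}, each of the $r$ failures therefore has conditional probability at most $(4/q)^d$.
\end{proof}

Now fix $h\in\fS(t;m,l)$, and replace the nonlinearity $\sigma$ of its output node by $z\mapsto\1[\sigma(z)\geq1/2]$, which is constant on each of at most $2t$ intervals.
The predictions are unchanged.
Every node now has at most $2t$ pieces, and hence fewer than $2t$ \emph{breakpoints}, meaning finite endpoints of pieces.

Say that a set of layers is \emph{frozen} on a set of inputs if the argument of each of its nodes stays within one piece there.
If all layers are frozen on a set, then $\tilde h$ is constant on it.

\begin{lemma}\label{lem:one}
On the nested-pair problem, $\cRz(h)\geq\frac12(1-2tm\delta)_+^l$.
\end{lemma}
\begin{proof}
Condition on $a_1,\ldots,a_{(i-1)r}$, and suppose the first $i-1$ layers are frozen on $C_{(i-1)r}$.
On this cube, the argument of each node $v$ of layer $i$ is then an affine function $z_v$, which the conditioning determines.
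There are at most $2tm$ functions $z_v-\beta$ with $\beta$ a breakpoint of $v$.
By Lemma~\ref{lem:descent}, with probability at least $1-2tm\delta$ they are all steady on $C_{ir}$.
In that case they have constant signs, so the first $i$ layers are frozen on $C_{ir}$.

Multiplying over $i=1,\ldots,l$ shows that $\tilde h$ is constant on $C_k\subseteq C_{lr}$ with probability at least $(1-2tm\delta)_+^l$.
Whenever this happens, $h$ errs on one of the two points in $C_k$.
\end{proof}

The factor $t$ came from a union bound over breakpoints.
It can be avoided by using many scales: at most scales, rescaling the input by a factor of up to two moves no node into a different piece, and steadiness turns motion within a cube into just such a rescaling.

\begin{lemma}\label{lem:many}
On the $J$-scale version, $\cRz(h)\geq\frac12(1-m\delta)_+^l-(2tm)^l/(2J)$.
\end{lemma}
\begin{proof}
Draw $s$ uniformly from the $J$ scales, independently of $a_1,\ldots,a_k$.
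Set $U_i:=\{(sx,s):x\in C_{ir}\}$, and let $x^*\in C_k$ be the point with label $0$.
As before, $\cRz(h)$ is at least half the probability that all layers are frozen on $U_l$.
This will follow from two events.

First, call $s$ \emph{quiet} if all layers are frozen on the segment $\{(s'x^*,s'):s/2\leq s'\leq2s\}$.
For fixed $x^*$, the line $s'\mapsto(s'x^*,s')$ splits into at most $(2tm)^l$ intervals on which all layers are frozen.
Indeed, on an interval where the first $i-1$ layers are frozen, the arguments in layer $i$ are affine, so at most $2tm$ subintervals suffice to freeze that layer too.
The $J$ segments are disjoint, and the segment of a scale which is not quiet contains a boundary point of this partition.
Hence $s$ is quiet with probability at least $1-(2tm)^l/J$.

Second, suppose the first $i-1$ layers are frozen on $U_{i-1}$, and replace each of their nonlinearities by the affine function of the piece it uses there.
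The argument of a node $v$ in layer $i$ becomes an affine function on $\R^{d+1}$, whose value at $(s'x,s')$ can be written as
\begin{equation}\label{eq:cone}
c_v+s'B_v(x),\qquad\textup{with $c_v\in\R$ and $B_v$ affine.}
\end{equation}
This is the true argument of $v$ at every input where the first $i-1$ layers use the same pieces as on $U_{i-1}$.
Call stage $i$ \emph{bad} if the first $i-1$ layers are frozen on $U_{i-1}$ but some $B_v$ is not steady on $C_{ir}$.
The functions $B_v$ are determined by $s,a_1,\ldots,a_{(i-1)r}$, so Lemma~\ref{lem:descent} bounds the conditional probability of a bad stage by $m\delta$.
Thus no stage is bad with probability at least $(1-m\delta)_+^l$.

It remains to show that if $s$ is quiet and no stage is bad, then the first $i$ layers are frozen on $U_i$ for every $i\leq l$.
Assume this for $i-1$, and take a node $v$ of layer $i$ and a point $x\in C_{ir}$.
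Steadiness gives $\lambda\in[1/2,2]$ with $B_v(x)=\lambda B_v(x^*)$, so the argument of $v$ at $(sx,s)$ is $c_v+\lambda sB_v(x^*)$.
Since $s$ is quiet, every node uses the same piece at $(\lambda sx^*,\lambda s)$ as at $(sx^*,s)\in U_{i-1}$.
Consequently \eqref{eq:cone} applies at $(\lambda sx^*,\lambda s)$, and the argument of $v$ there is also $c_v+\lambda sB_v(x^*)$.
So $v$ uses one and the same piece at $(sx,s)$, at $(\lambda sx^*,\lambda s)$, and at $(sx^*,s)$.
The last point does not depend on $x$, which completes the induction.
\end{proof}

Only Lemma~\ref{lem:cubes} is left.
The points $p_a$ are far from general position: they are sums of $d$ independently chosen vectors, and a hyperplane can pass through $2^{d-1}$ of them.
However, a hyperplane has only $d$ degrees of freedom, while passing near $4^d$ of the points imposes $2d$ independent conditions.

\begin{proof}[Proof of Lemma~\ref{lem:cubes}]
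Draw the entries of $V_1$ independently and uniformly from $\{0,\ldots,H-1\}$.
Suppose $B(x)=\ip{u}{x}+c$ fails to be steady on more than $4^d$ cubes.
Then $u\neq0$, so rescale $B$ to have $\|u\|_\infty=1$.
For $x\in C$,
\[
QB(\phi_a(x))=\big(\ip{u}{p_a}+Qc\big)+\ip{u}{x},
\]
and the last term ranges over an interval which contains $0$ and has length at most $d$.
If $|\ip{u}{p_a}+Qc|>2d$, then these values exceed $d$ in magnitude and differ by at most $d$, so $B$ is steady on $\phi_a(C)$.
Hence more than $4^d$ elements $a\in A$ satisfy $|\ip{u}{p_a}+Qc|\leq2d$.

An affine subspace of dimension $j$ projects injectively onto some $j$ coordinates, so it contains at most $2^j$ points of $\{0,1\}^D$.
Among these elements there are therefore $a^0,\ldots,a^{2d}$ for which the $2d$ vectors $\xi_j:=\chi(a^j)-\chi(a^0)$ are linearly independent, and they satisfy $|\ip{u}{V\xi_j}|\leq4d$.
Round $u$ to a nearest point $\hat u\in Q^{-1}\Z^d$, which again has $\|\hat u\|_\infty=1$.
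Since every $p_a$ lies in $[0,Q]^d$, it holds that $\|V\xi_j\|_\infty\leq Q$, whereby
\begin{equation}\label{eq:near}
|\ip{\hat u}{V\xi_j}|\leq5d\qquad\textup{for $j=1,\ldots,2d$.}
\end{equation}

Now fix any such $\hat u$ and $a^0,\ldots,a^{2d}$ in advance, and consider the probability of \eqref{eq:near}.
Choose a row $i$ with $|\hat u_i|=1$, and a set $S$ of $2d$ columns on which $\xi_1,\ldots,\xi_{2d}$ remain linearly independent.
Condition on all entries of $V_1$ other than $(V_1)_{i,\nu}$ with $\nu\in S$.
Then \eqref{eq:near} confines each of the $2d$ integers $\sum_{\nu\in S}(V_1)_{i,\nu}(\xi_j)_\nu$ to a fixed interval of length $10d$, which holds at most $11d$ integers.
These $2d$ integers determine the $2d$ unconditioned entries, so \eqref{eq:near} has probability at most $(11d/H)^{2d}$.

There are at most $(3Q)^d$ choices of $\hat u$, and at most $q^{d(2d+1)}$ choices of $a^0,\ldots,a^{2d}$.
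The probability that any such $B$ exists is thus at most
\[
\left(3Q\cdot q^{2d+1}\cdot\frac{121d^2}{H^2}\right)^d
=\left(\frac{726\,d^3q^{2d+3}}{q^{10d}}\right)^d<1,
\]
where the last step uses $726<q^4$, $d^3\leq q^d$, and $3d+7\leq10d$.
\end{proof}

\subsection{Upper bounds}

The deep network peels off one map $\phi_a$ per layer.
By \eqref{eq:grid}, each bit of $\chi(a)$ can be read from a single coordinate, and $p_a$ is linear in these bits.
This is why $\cO(qd)$ nodes can serve $q^d$ cubes.

\begin{lemma}\label{lem:deep}
Some element of $\fR_d(2qd;k)$ has zero error on the nested-pair problem, and some element of $\fR_{d+1}(2qd;k)$ has zero error on all of its $J$-scale versions.
\end{lemma}
\begin{proof}
For $(z,s)\in\R^d\times\R$, with $\srelu$ applied coordinatewise to vectors, define
\begin{align*}
\theta(z,s)_{i,j}&:=\srelu\big(2qz_i-(2j-1)s\big)-\srelu\big(2qz_i-2js\big),\\
g(z,s)&:=\big(Q\srelu(z)-V\theta(z,s),\ \srelu(s)\big).
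\end{align*}
This is one layer of $2D+d+1\leq2qd$ nodes followed by a linear map.
Let $s>0$ and $z=s\phi_a(x)$ with $x\in C$.
By \eqref{eq:grid}, $2qz_i\geq2js$ when $a_i\geq j$, and $2qz_i\leq(2j-1)s$ otherwise.
Hence $\theta(z,s)=s\chi(a)$, and
\[
g(s\phi_a(x),s)=\big(s(p_a+x)-sp_a,\ s\big)=(sx,s).
\]
So $g^k$ sends a point with scale $s$ and label $y$ to $(z,s)=(sy,\ldots,sy,s)$.
There the output node $\srelu(1/2+2z_1-s)$ is at least $1/2$ exactly when $y=1$.
Replacing the coordinate $s$ by the constant $1$ gives the network for the nested-pair problem.
\end{proof}

Flattening rests on the fact that two layers can try every activation pattern of a block at once.
The \emph{pattern} of a block of consecutive ReLU layers at an input is the set of its nodes with positive argument.

\begin{lemma}\label{lem:block}
Suppose a block with $N$ nodes has $P$ patterns on a finite set $X$ of its inputs.
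Then there are two ReLU layers, each with at most $2NP$ nodes, such that on $X$ the output of every node of the block is a sum of nodes of the second layer.
\end{lemma}
\begin{proof}
For each of the $P$ patterns $\pi$ and each node $v$, let $z_v^\pi$ be the affine function giving the argument of $v$ when the nodes in $\pi$ apply the identity and the others output zero.
By induction over layers, $x$ has pattern $\pi$ if and only if $z_v^\pi(x)>0$ for exactly the nodes $v\in\pi$, and in that case $z_v^\pi(x)$ is the true argument of $v$.
Choose $\gamma,\Gamma>0$ so that all positive values $z_v^\pi(x)$ with $x\in X$ lie in $[\gamma,\Gamma]$.

The first layer computes all $\srelu(z_v^\pi)$ and $\srelu(\gamma-z_v^\pi)$.
On $X$, the sum
\[
E_\pi:=\sum_{v\in\pi}\srelu(\gamma-z_v^\pi)+\sum_{v\notin\pi}\srelu(z_v^\pi)
\]
is zero at points with pattern $\pi$, and at least $\gamma$ elsewhere.
The second layer computes all $\srelu\big(\srelu(z_v^\pi)-(\Gamma/\gamma)E_\pi\big)$.
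Such a node equals the output of $v$ at points with pattern $\pi$ and vanishes on the rest of $X$, so summing over $\pi$ recovers $v$.
\end{proof}

The last construction uses $\iota$ to normalize vectors, which undoes the scaling exploited in Lemma~\ref{lem:many}.

\begin{proof}[Proof of Proposition~\ref{prop:recip}]
The identity $z^2=\iota\big(\iota(|z|)-\iota(|z|+1)\big)-|z|$ gives squares, and hence products, with $\cO(1)$ nodes.
One sawtooth node can round a bounded number, or evaluate any function of an integer of bounded range.
A linear combination packs several such integers into one.

Since $f$ is piecewise affine, there is a finite set $\cL$ of linear forms on $\R^{d+1}$ whose signs at $(x,1)$ determine $\tilde f(x)$.
Scale them so that $|L(z)|\leq\|z\|_\infty$.
By compactness there is $\epsilon\in(0,1/(d+1))$ with the following property.
If $E$ is a coordinate subspace, and some forms in $\cL$ all have magnitude at most $2\epsilon$ at a point $z\in E$ with $\|z\|_1=1$, then these forms have a common nonzero root in $E$.

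The network maintains a vector $z$ and an integer \emph{record} of bounded range.
The record determines a coordinate subspace $E$ containing $z$, a set of \emph{pending} forms which have the same signs at $z$ as at $(x,1)$, and the signs at $(x,1)$ of all other forms.
Initially $z=(x,1)$, $E=\R^{d+1}$, and all forms are pending.

Each round replaces $z$ by $\iota(\|z\|_1)z$, and appends to the record a nearest point $\hat z\in\epsilon\Z^{d+1}$.
If $\hat z=0$, then $z=0$ and nothing more is done.
Otherwise, each pending form with $|L(\hat z)|>\epsilon$ has the sign of $L(\hat z)$, and ceases to be pending.
The remaining ones satisfy $|L(z)|\leq2\epsilon$, so they have a common root $v\in E$ with some coordinate $v_i=1$.
Both $v$ and the $i$th basis vector can be looked up from the record.
Replacing $z$ by $z-z_iv$ preserves the values of the pending forms, and removes coordinate $i$ from $E$.

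A round takes $\cO(1)$ layers of $\cO(d)$ nodes.
After $d+1$ rounds $z=0$, so all pending forms vanish, and a final node looks up $\tilde f(x)$ from the record.
\end{proof}

\subsection{Proof of Theorems~\ref{thm:simple}, \ref{thm:lower}, and~\ref{thm:flat}}

Theorem~\ref{thm:lower} is the combination of Lemmas~\ref{lem:one}, \ref{lem:many}, and~\ref{lem:deep}.

For Theorem~\ref{thm:flat}, split the first $k$ layers of $f$ into $\lfloor(l-1)/2\rfloor$ nonempty blocks of at most $b$ consecutive layers.
Each block receives finitely many inputs, and has at most $wb$ nodes and $2^{wb}$ patterns.
Replace it by the two layers of Lemma~\ref{lem:block}, absorbing the sums into the next layer.
With the output node this makes $l$ or $l-1$ layers, and in the latter case one more ReLU leaves the output unchanged.
If $f\in\fR_d(w;k)$, then the pattern of each layer is cut out by $w$ halfspaces in $\R^d$, and so takes at most $\sum_{i\leq d}\binom wi\leq(ew/d)^d$ values.
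A block then has at most $(ew/d)^{db}$ patterns.

For the first part of Theorem~\ref{thm:simple}, apply Theorem~\ref{thm:lower} with $q=8$, $d=\lfloor w/16\rfloor$, and $t=2$.
Then $2qd\leq w$, there are $2^{3dk+1}\leq2^{wk}$ points, and $\delta=2^{-d\lfloor k/l\rfloor}\leq2^{-wk/(64l)}$.
The hypothesis gives $lm\delta\leq1/16$, so the error is at least
\[
\frac12(1-4m\delta)^l\geq\frac12(1-4lm\delta)\geq\frac38>\frac13.
\]
For the second part, $3\leq l\leq k$ implies $\lfloor(l-1)/2\rfloor\geq l/4$, and thus $b\leq4k/l+1\leq5k/l$.
The width in Theorem~\ref{thm:flat} is therefore at most $2^{2wb}\leq2^{10wk/l}$.

\section{Related work}\label{sec:related}

The setting of this note, including sawtooth nonlinearities and the use of a recurrent network as the witness, is that of \citet{tel15}.
The oscillation argument was extended to semi-algebraic gates by \citet{tel16}, and to deep networks of width $w$ by \citet{arora}, who obtained a bound of the form $w^{\Omega(k/l)}$.
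In dimension $d$, deep networks can have about $(w/d)^{dk}$ affine regions \citep{montufar}.
Comparing region counts does not improve the exponent, however, since the count for the shallow network is raised to the power $d$ as well.
Bounds exponential in the dimension were obtained for three layers against two by \citet{eldan} and \citet{daniely}.

The closest work is by \citet{safran}, who separated all adjacent depths: for a function of depth $k+1$ and width $\cO(d^4)$, ReLU networks of depth $k$ and width $2^d/(2d(k-1))$ have constant squared error.
Three ideas used here appear there: tiny cubes on a perturbed grid, a single layer mapping each of them onto the whole cube, and making the shallow network affine one layer at a time.
That construction puts $2^d$ centers in general position, at the price of $\cO(d^4)$ nodes and cubes of side $2^{-\cO(d^3)}$.
Feeding those cubes into Lemma~\ref{lem:descent} would give the exponent $w^{1/4}k/l$.
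Lemma~\ref{lem:cubes} gives up general position, and for constant $q$ achieves $\cO(d)$ nodes and side $2^{-\cO(d)}$; this is what lets the lower bound meet the upper bound.
Since Lemma~\ref{lem:one} makes the shallow classifier constant on entire innermost cubes, its proof also applies to squared error under the uniform distribution on those cubes.

Several smaller ingredients are borrowed too.
The bound on binary points in a subspace goes back at least to \citet{odlyzko}, and combining a net with an anticoncentration estimate is standard for random matrices.
Multiplying a hyperplane estimate across the levels of a self-similar set is familiar from \citet{klw}.
Enumerating activation patterns is a known way to remove depth \citep{villani}, and Theorem~\ref{thm:flat} simply applies it block by block.
That theorem concerns finite sets only.
For equality on all of $\R^d$, \citet{brunck} showed that two hidden layers always suffice; by Theorem~\ref{thm:simple}, any such conversion needs $2^{\Omega(wk)}$ nodes in the worst case once $k\geq3$.

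\citet{tel15} proposed as a benchmark the theorem of \citet{kolmogorov}, in which $\cO(d^2)$ nodes with specially designed nonlinearities represent any continuous function on $[0,1]^d$.
Networks whose designed nonlinearities are sawtooth can be converted to ReLU networks at a cost proportional to $t$ \citep{schoots}, so lower bounds transferred that way fade as $t$ grows.
The second half of Theorem~\ref{thm:lower} does not fade.
On the other hand, Proposition~\ref{prop:recip} recovers Kolmogorov's node count for ReLU classifiers as soon as reciprocals are allowed; its proof adapts the point location method of \citet{meyer}.

Lastly, \citet{vardi} showed that separating constant depths beyond the first few, under polynomial bounds on the scale of the problem, would settle open questions about threshold circuits.
The networks here, like Telgarsky's, have Lipschitz constants exponential in their number of nodes, and no consequence for such circuits is claimed.

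\end{document}
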